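# Charged solitons in the Su–Schrieffer–Heeger chain: binding at every coupling and phase separation at strong coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground states of the Su–Schrieffer–Heeger chain (classical harmonic lattice, non-interacting electrons) away from half filling. In the standard theory, a small excess charge is carried by solitons which repel each other and form a periodic lattice. We prove that, for every value of the coupling, two equally charged solitons bind. Hence, at small doping, a configuration with one widely separated soliton per excess charge is never a ground state. For strong coupling and small doping we prove more: the excess charge condenses into a bounded number of droplets, the rest of the chain stays dimerized, and long rings do not have the period predicted by Peierls. The mechanism is found by comparing the equilibrium equations of the chain with the string equations of a matrix model with a non analytic potential.

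## 1. Introduction

The Su–Schrieffer–Heeger (SSH) chain [SSH] is the basic model of electrons coupled to a one-dimensional lattice. It is the standard setting for the Peierls instability [P], and the theory of doped conjugated polymers is built on its solitons [HKSS].

A configuration of a ring of $L$ sites is a sequence of hopping amplitudes $a_k\ge0$, where bond $k$ joins the sites $k$ and $k+1$. Let $J=J(a)$ be the periodic Jacobi matrix with zero diagonal and $J_{k,k+1}=J_{k+1,k}=a_k$, and let $\lambda_1\le\dots\le\lambda_L$ be its eigenvalues. The energy of $N$ pairs of electrons is
$$
\mathcal E_N(a)=\sum_{j=1}^N\lambda_j+\frac12\sum_k(a_k-h)^2 . \tag{1.1}
$$
The spin factor and the spring constant have been scaled out, which leaves one parameter $h>0$. Large $h$ is weak coupling and small $h$ is strong coupling. The total length of the ring is not constrained.

A *ground state* is a minimizer of (1.1), and $E(L,N)$ denotes the minimum. For even $L$ we have $\mathcal E_N=\mathcal E_{L-N}$, so we consider $N=L/2-M$ with $M\ge0$.

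The half-filled case $M=0$ was solved by Kennedy and Lieb [KL]: the ground states have period two. As $L\to\infty$ they converge, up to a shift, to the dimerized sequence
$$
a^*_k=a_+\ \ (k\text{ even}),\qquad a^*_k=a_-\ \ (k\text{ odd}),\qquad \Delta:=a_+-a_->0 .
$$
We denote its energy per site by $e_0$. Lieb and Nachtergaele [LN] used reflection positivity to treat general springs and the Hubbard interaction at half filling.

A ring of odd length has to contain a *soliton*, that is, a wall between the two dimerized patterns. Its energy is
$$
E_s=\lim_{L\to\infty,\ L\text{ odd}}\Big(\min_N E(L,N)-Le_0\Big). \tag{1.2}
$$
Solitons were constructed in [GS], and their exponential convergence to the dimerized patterns was proved in [GKS].

A soliton has a level at zero energy, which can be emptied at no cost. According to the standard theory, the removal of $M$ pairs therefore creates $2M$ charged solitons. These repel each other and form a lattice, whose excess energy at small doping is $(2E_s+o(1))M$. At filling $N/L=p/q$ the ground state should have period $q$, as Peierls predicted. This picture comes from explicit solutions of the continuum approximation [TLM, H] and of the integrable chain of Brazovskii, Dzyaloshinskii and Krichever [BDK].

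Much less is known for non-integrable chains away from half filling. For the weakly coupled Holstein model, Benfatto, Gentile and Mastropietro [BGM] constructed $q$-periodic critical points which are local minima among $q$-periodic configurations. Perturbations of the integrable chain were studied numerically in [CQ].

We show that the standard picture fails for (1.1).

Our starting point is Shcherbina's approach [S] to matrix models with non analytic potentials. She treats the string equations $J_kV'(J)_{k,k+1}=k/n$ as a nonlinear system for the Jacobi coefficients, and controls their alternating part through the symbol of the linearized system. If $L$ is even and $-\mu$ lies in a gap between the occupied and the empty levels, the equilibrium equations of (1.1) are
$$
V'(J)_{k,k+1}=h,\qquad V(\lambda)=\lambda^2/2-\max\{|\lambda|,\mu\}. \tag{1.3}
$$
With the spring energy $a^2/2-t\log a$ they become $a_kV'(J)_{k,k+1}=t$. These are the string equations with a constant right-hand side, and this is the model of [BDK].

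We linearize both systems at the dimerized state. For the string equations, the symbol vanishes exactly on the boundary of its domain of analyticity. For (1.3), the zero moves inside, for every $h$. As a result, the distortion around a soliton decays more slowly than its charge, and at large distance the attraction carried by the lattice wins.

**Theorem 1.** *Let $h>0$. The limit (1.2) exists and is positive. There are $b>0$ and $C_0$, depending only on $h$, such that for all even $L$ and $1\le M\le L/C_0$*
$$
E(L,L/2-M)\le Le_0+M(2E_s-b). \tag{1.4}
$$

Call a bond $k$ *$R$-regular* if $|a_{k+j}-a_j^*|\le1/R$ for $|j|\le R$. Let $n_R(a)$ be the number of pairs of consecutive $R$-regular bonds at odd distance. It counts the solitons which are separated by long dimerized stretches. A dilute soliton lattice has $n_R=2M$.

**Corollary 1.** *For every $h>0$ there are $R$ and $c>0$ such that every ground state with $L$ and $M$ as in Theorem 1 has $n_R(a)\le(2-c)M$. In particular, $n_R(a)=0$ if $M=1$.*

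At strong coupling the attraction leads to phase separation.

**Theorem 2.** *There is $h_0>0$ such that for every $h\le h_0$ one can find $K\ge2$ and a sequence $\varepsilon_d\to0$ with the following property. Let $L$ be even, let $1\le M\le L/2$, and let $a$ be a ground state with $N=L/2-M$. Then all but at most $KM$ sites lie in at most $K$ disjoint arcs on which $a$ is dimerized. More precisely, if the bonds of such an arc are numbered from $0$, then $|a_k-a_k^*|\le\varepsilon_d$ at distance at least $d$ from its ends.*

Let $e(\rho)$ be the limit of $E(L,N)/L$ as $N/L\to\rho$. It exists and is convex, since cutting or joining chains changes the energy by $O(1)$.

**Corollary 2.** *Let $h\le h_0$. Then $e(\rho)$ is affine on $[1/2-1/K,\,1/2]$. If $L$ is even and $0<M<L/K$, every ground state has least period at least $L/K$. In particular, at a filling $p/q\in(1/2-1/K,1/2)$, no ground state of an even ring with $L>Kq$ has period $q$.*

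**Remark 1.** Phase separation is proved only for small $h$, and we leave it open for the other couplings. We give no explicit lower bound on $b$. At weak coupling the binding should be extremely weak, and we make no claim about real polymers.

**Remark 2.** It is a classical idea that the slowest linear mode decides the interaction of walls and the order of a commensurate–incommensurate transition [FS]. The borderline behaviour of the string equations is a lattice form of the fact that the meson of the Gross–Neveu model lies at the two-fermion threshold [GN]. Proposition 1(ii) with $\mu=0$ is the free-fermion form of the reflection positivity of [LN]. Phase separation in place of a Peierls state was found for the Falicov–Kimball chain in [FGM].

Section 2 derives the theorems from several lemmas. The lemmas on solitons and doped chains are proved in Section 3. The Appendix contains general facts on reconnecting bonds and on the dimerized state.

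## 2. Proofs of Theorems 1 and 2

The first sum in (1.1) is 1-Lipschitz in each $a_k$, so ground states satisfy $a_k\le h+1$. A *local limit* of rings of growing length is an entrywise limit on $\mathbb Z$ of their translates. Matrix elements of continuous functions of $J$ pass to local limits, and an open interval free of spectrum stays free.

For $\mu\ge0$ put
$$
\Omega_\mu(a)=-\frac12\operatorname{Tr}|J+\mu|+\frac12\sum_k(a_k-h)^2 .
$$
Then $\Omega_0=\min_N\mathcal E_N$. If exactly $N$ eigenvalues lie below $-\mu$, then $\mathcal E_N=\Omega_\mu+\mu(L/2-N)$. We call $\Omega_0(a)-Le_0$ the *excess* of a ring.

For a bounded sequence $a$ on $\mathbb Z$ let $G(w)=(w+iJ)^{-1}$. Remove the bond $k$, and let $\ell_k(w)$ and $r_k(w)$ be the diagonal entries of the resulting resolvent at the sites $k$ and $k+1$. Both have the form $\int w(w^2+\lambda^2)^{-1}d\nu(\lambda)$ with a probability measure $\nu$, and
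$$
\ell_k=\frac1{w+a_{k-1}^2\ell_{k-1}},\qquad r_k=\frac1{w+a_{k+1}^2r_{k+1}}. \tag{2.1}
$$
We shall use
$$
p_k=\frac{a_k^2\ell_kr_k}{1+a_k^2\ell_kr_k}=a_k\Big(\frac{J}{w^2+J^2}\Big)_{k,k+1},\qquad
\tau_k=\frac{a_k(\ell_k-r_k)}{1+a_k^2\ell_kr_k}=a_k(G_{kk}-G_{k+1,k+1}), \tag{2.2}
$$
and
$$
q_k(a)=\frac2\pi\int_0^\infty p_k(y)\,dy=a_k(\operatorname{sgn}J)_{k,k+1},\qquad
\Gamma_\mu(k)=\frac1\pi\int_0^\infty\log\big|1+\tau_k(y+i\mu)^2\big|\,dy .
$$
A star marks the quantities belonging to $a^*$. We write $a\preceq a'$ if $(-1)^ja_j\le(-1)^ja'_j$ for all $j$. For positive sequences and $y>0$, the recursions (2.1) give the following monotonicity.

**(M)** The quantities $(-1)^k\ell_k(y)$ and $(-1)^kq_k$ are strictly increasing in each of the variables $(-1)^ja_j$ on which they depend. For $k\ge0$ they depend on $(a_j)_{j<0}$ only through $\ell_0$, and they strictly increase with $\ell_0$.

The proofs of both theorems use trial states obtained by reconnecting bonds.

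**Proposition 1.** *Consider a sequence of rings, or of pairs of rings, with uniformly bounded entries and two marked bonds $k,k'$. Suppose that the lengths of the rings, and the distance between the marks if they lie on one ring, tend to infinity. Suppose also that the configurations seen from both marks converge to the same sequence $a$, seen from its bond $k$. Then:*

*(i) Replacing the marked bonds by $(k,k'+1)$ and $(k',k+1)$, with the same two amplitudes, changes $\Omega_\mu$ by $o(1)$. We call this a splice.*

*(ii) Replacing them by $(k,k')$ and $(k+1,k'+1)$ changes $\Omega_\mu$ by $-\Gamma_\mu(k)+o(1)$. We call this a reflection.*

*(iii) Changing the amplitude of bond $k$ to $t$ changes $\Omega_0$ by $\varphi(t)-\varphi(a_k)+o(1)$, where*
$$
\varphi(t)=\frac12(t-h)^2-\frac1\pi\int_0^\infty\log(1+t^2\ell_kr_k)\,dy .
$$

Both (i) and (ii) merge two rings into one. On a single ring, a splice splits it and a reflection reverses an arc.

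By (iii), a local limit of minimizers of $\Omega_0$ satisfies $a_k\ge h$ and
$$
F(a_k)=q_k(a)\quad(k\in\mathbb Z),\qquad F(t):=t(t-h). \tag{2.3}
$$

Let $a^{u,v}$ equal $u$ on even bonds and $v$ on odd bonds. Let $W(u,v)$ be its half-filled energy per site, and let $q_\pm(u,v)$ be the values of $q_k(a^{u,v})$ for even and odd $k$.

**Lemma 1.** *(i) The point $(a_+,a_-)$ is the only critical point of $W$ in $\{u>v>0\}$, and the Hessian there is positive definite. The sequence $a^*$ solves (2.3).*

*(ii) Let $u>v>0$. If $F(u)\le q_+$ and $F(v)\ge q_-$, then $a^{u,v}\preceq a^*$. If both inequalities are reversed, then $a^{u,v}\succeq a^*$.*

*(iii) Even dimerized rings have excess $o(1)$ as $L\to\infty$. For $L$ of either parity, uniformly in $a\in[0,h+1]^L$, the excess is at least*
$$
c\sum_k\Big[(a_k^2+a_{k+1}^2-a_+^2-a_-^2)^2+(a_ka_{k+1}-a_+a_-)^2\Big]-o(1).
$$

*(iv) As $h\to0$, $a_+\to1$ and $a_-/h\to2$.*

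The next lemma is where the harmonic chain differs from the integrable one. Substitute $a_k=a_k^*-(-1)^kx_k$ in (2.3) and linearize. Put $\zeta_0=a_-/a_+$. This is the decay rate per site of the density of a zero mode in the dimerized chain.

**Lemma 2.** *At $a=a^*$ we have $\partial q_k/\partial a_{k+n}=(-1)^na_k^*\mathcal P_n$, with $\mathcal P_n=\mathcal P_{-n}>0$. The linearized operator*
$$
(\mathcal Kx)_k=d_kx_k-\sum_n\mathcal P_nx_{k+n},\qquad d_k=2-h/a_k^*,
$$
*has the following properties. There are $\zeta\in(\zeta_0,1)$ and positive 2-periodic sequences $\omega,\omega'$ such that, entrywise,*
$$
\mathcal K\omega>0,\qquad \mathcal K\phi<0\quad\text{for }\phi_k=\zeta^k\omega'_k .
$$
*As $h\to0$, one can choose $\zeta$ so that $\zeta/\zeta_0\to100/99$.*

**Lemma 3.** *Every bounded positive solution of (2.3) satisfies $a\preceq a^*$. If in addition $\inf_ka_{2k}>\sup_ka_{2k+1}$, then $a=a^*$.*

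We now consider the tail of an arbitrary defect. Let $a$ be a bounded positive sequence which satisfies the following conditions, with some $0\le\sigma<\eta$.

**C1.** $|J|$ has no spectrum in $(\sigma,\eta)$. With $\Pi=\mathbf 1(|J|\le\sigma)$, we have $a_k-h=\big((1-\Pi)\operatorname{sgn}J\big)_{k,k+1}$ for all $k$.

**C2.** $\inf_{k\ge0}a_{2k}-\sup_{k\ge0}a_{2k+1}>\sigma$.

**C3.** $\ell_0(y)<\ell_0^*(y)$ for all $y>0$.

Condition C1 is the equilibrium equation when the levels in $[-\sigma,\sigma]$ are empty.

**Lemma 4.** *Under C1–C3, the deviations $x_k=(-1)^k(a_k^*-a_k)$ tend to zero as $k\to+\infty$, and*
$$
x_k\ge c\,\zeta^k\quad(k\ge0),\qquad \limsup_{k\to+\infty}\Pi_{kk}^{1/k}\le\frac{\zeta_0}{1-\sigma^2/\Delta^2}. \tag{2.4}
$$

**Lemma 5.** *Assume C1–C3. Let $\sigma<\mu<\eta/2$, and suppose that*
$$
\frac{\zeta_0}{1-\sigma^2/\Delta^2}<\zeta^{\,1+2\mu/\eta}. \tag{2.5}
$$
*Then $\Gamma_\mu(k)>0$ for arbitrarily large odd $k$.*

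*Suppose moreover that $\sigma=0$ and $\Pi\ne0$. Then for all large odd $k$*
$$
\Gamma_0(k)=\Gamma_\mu(k)+s, \tag{2.6}
$$
*where $s=s(k)>0$ is an eigenvalue of the operator obtained from $J\oplus J$ by the reflection at bond $k$.*

### Proof of Theorem 1

Consider minimizers of $\Omega_0$ on odd rings. Their excess is bounded, as one sees by inserting a site into a dimerized ring. By Lemma 1(iii), all but boundedly many pairs $(a_k,a_{k+1})$ lie within any prescribed distance of $(a_+,a_-)$ or $(a_-,a_+)$.

In particular, there are $R$-regular bonds with $R\to\infty$. At such a bond we can splice in a dimerized ring of any even length greater than $L$, at cost $o(1)$. Hence the upper limit in (1.2) does not exceed the lower limit. An odd ring cannot be nearly dimerized everywhere, so $E_s>0$.

Along a subsequence, the exceptional pairs form finitely many clusters of bounded size, with mutual distances tending to infinity. Since $L$ is odd, the pattern changes across one of them. Let $a$ be the local limit at this cluster. By Lemma 1(iii) it tends to different dimerized patterns at $\pm\infty$. Shift it so that the pattern at $+\infty$ is $a^*$.

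The sequence $a$ solves (2.3), so $a\preceq a^*$ by Lemma 3. The equation $J\psi=0$ has a solution supported on odd sites, given by $\psi_{k+2}=-(a_k/a_{k+1})\psi_k$, and it decays at both ends. The essential spectrum does not meet $(-\Delta,\Delta)$. Thus C1 holds with $\sigma=0$, some $\eta>0$, and $\Pi\ne0$. After a large even shift, C2 holds, and C3 follows from (M).

Since $\zeta>\zeta_0$, condition (2.5) holds for small $\mu>0$. Fix $k$ as in Lemma 5. Put $b=\Gamma_\mu(k)/2$, and take $0<\varepsilon<\min\{s,b/4\}$. By Proposition 1(i), we can choose $R$ so that a splice of two long rings at $R$-regular bonds costs at most $\varepsilon$.

Take two copies of an odd minimizer of large length $L_1$ from our subsequence, and merge them by the reflection at bond $k$. The resulting ring has three properties.

- Its excess is at most $2E_s-\Gamma_0(k)+\varepsilon$.
- It carries a unit vector $\psi$, supported near the new bonds, with $\|(J-s)\psi\|\le\varepsilon$.
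- It has $R$-regular bonds far from the support of $\psi$.

For even $L\ge3L_1M$, splice together $M$ copies of this ring and a dimerized ring of length $L-2L_1M$. The copies of $\psi$ have separated supports. So there are at least $M$ eigenvalues in $[s-\varepsilon,s+\varepsilon]$, and as many in the opposite interval. Emptying the top $M$ occupied levels therefore costs at most $M(s+\varepsilon)$. By (2.6),
$$
\mathcal E_{L/2-M}-Le_0\le M\big(2E_s-\Gamma_0(k)+s+4\varepsilon\big)\le M(2E_s-b).\qquad\square
$$

### Proof of Corollary 1

For large $R$, two $R$-regular bonds at odd distance are more than $2R$ apart. Splices at regular bonds therefore split the ring into $n_R$ odd rings, each of length greater than $2R$. By Proposition 1(i) and (1.2),
$$
\mathcal E_N-Le_0\ge\Omega_0-Le_0\ge n_R\,(E_s-o(1))\qquad(R\to\infty),
$$
whenever $n_R>0$. Comparison with (1.4) gives the bound. The last assertion follows because $n_R$ is even. $\square$

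### Proof of Theorem 2

Call a bond *strong* if $a_k>4/5$, and put $n_0=\lceil h^{-1/2}\rceil$. We may assume $L\ge4n_0$, by taking $K\ge4n_0$.

**Lemma 6.** *There is an absolute constant $C$ such that the following holds for small $h$, with $\sigma=Ch^{1/24}$. Let $L\ge4n_0$ be even, and let $a$ be a ground state with $N=L/2-M$. Then the spectrum of $J$ lies within $\sigma$ of $\{-1,0,1\}$, and exactly $N$ eigenvalues are near $-1$. At most $6M$ sites belong to no strong bond.*

By the gap, $\mathcal E_N$ is differentiable at the ground state, and minimality in $a_k\ge0$ gives
$$
a_k=\max\big\{0,\;h+((1-\Pi)\operatorname{sgn}J)_{k,k+1}\big\}.
$$
This relation passes to local limits. On $\mathbb Z$ the matrix element vanishes when $a_k=0$, so $a_k=0$ is impossible. Hence every local limit is positive and satisfies C1 with $\eta=1/2$.

Since $a_k^2+a_{k+1}^2\le\|J\|^2\le(1+\sigma)^2$, the neighbours of a strong bond are at most $0.7$. A *run* is a maximal sequence of strong bonds $k,k+2,k+4,\dots$

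In a local limit taken far from both ends of a run, $J$ has no spectrum in $(-0.1,0.1)$. So this limit solves (2.3), and it equals $a^*$ by Lemma 3. Thus runs are dimerized in the sense of the theorem.

Each run is followed by a site which belongs to no strong bond, so there are at most $6M$ runs. It therefore suffices to prove the following claim.

*There is $K_1(h)$ such that every ground state has at most $K_1$ runs with more than $K_1$ strong bonds.*

Suppose the claim is false. Then for every $m$ some ground state has more than $m$ runs of length greater than $m$. The space $[0,2]^{\mathbb Z}$ is compact. So, along a subsequence, we can choose two of these runs such that the configurations seen from their first bonds converge to the same sequence $a$. This sequence satisfies
$$
a_{2k}\ge\tfrac45,\quad a_{2k+1}\le0.7\quad(k\ge0),\qquad a_{-2}\le\tfrac45 . \tag{2.7}
$$
In particular, C2 holds.

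To check C3, we show that $a_{-1}>a_-$ for every local limit satisfying (2.7), provided $h$ is small. Suppose instead that $a_{-1}\le a_-$ along a sequence $h\to0$. Passing to a subsequence, we have $a_{-2}^2\to u\le0.64$ and $a_0^2\to v\ge0.64$. By C1 and (2.2),
$$
1-\frac h{a_{-1}}=\frac1\pi\int_{\mathbb R+i/2}\frac{\ell_{-1}r_{-1}}{1+a_{-1}^2\ell_{-1}r_{-1}}\,dw . \tag{2.8}
$$
Since $a_{-1}\to0$, the spectra of both half-lines approach $\{-1,0,1\}$. The second moments of their spectral measures tend to $u$ and $v$. Hence
$$
\ell_{-1}\to\frac{1-u}w+\frac{uw}{w^2+1},\qquad r_{-1}\to\frac{1-v}w+\frac{vw}{w^2+1}.
$$
The right-hand side of (2.8) then tends to
$$
u+v-\tfrac32uv\ \ge\ u+0.64\,(1-\tfrac32u)\ \ge\ 0.64 .
$$
By Lemma 1(iv), the left-hand side is at most $1/2+o(1)$. This contradiction proves that $a_{-1}>a_-$.

For small $h$ we have $a_{-2}<\Delta$. A dimerized half-line which ends with the bond $a_+$ has no spectrum in $(-\Delta,\Delta)$. Therefore
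$$
\ell_{-1}(y)\ge\frac y{y^2+a_{-2}^2}\ge\frac y{y^2+\Delta^2}\ge\ell^*_{-1}(y).
$$
Now C3 follows from (2.1).

Take $\mu=2\sigma$. As $h\to0$ we have $\zeta/\zeta_0\to100/99$, and $\zeta^{2\mu/\eta}\to1$ because $\sigma\log(1/h)\to0$. So (2.5) holds for small $h$. Lemma 5 gives an odd $k$ with $\Gamma_\mu(k)>0$ and $a_k<3h$.

Reverse the arc of the ring between the $k$-th bonds of the two chosen runs. This changes $J$ by $O(h)$ in norm, which is less than $\sigma$. So exactly $N$ eigenvalues remain below $-\mu$. By Proposition 1(ii), $\mathcal E_N$ decreases by $\Gamma_\mu(k)+o(1)$ as $m\to\infty$. This contradicts minimality and proves the claim. $\square$

### Proof of Corollary 2

If $0<M<L/K$, the number of long runs lies between $1$ and $K$. The rotations which preserve $a$ act freely on these runs. Hence the least period is at least $L/K$.

Now let $M/L\to\delta\in(0,1/K)$. Cut out the long runs, and join the remaining arcs into one ring. This changes the energy, and the number of levels below $-\mu$, by $O(K)$. The runs are half filled. Thus, for some $t\in[2\delta,K\delta]$,
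$$
e(1/2-\delta)\ge(1-t)e_0+t\,e(1/2-\delta/t).
$$
Since $0<t<1$ and $e$ is convex, $e$ is affine on $[1/2-\delta/t,1/2]$. This interval contains $[1/2-1/K,1/2]$. $\square$

## 3. Auxiliary results

### Proof of Lemma 2

For $y>0$ let $\Lambda$ be the larger root of $(\Lambda-a_+^2)(\Lambda-a_-^2)=y^2\Lambda$. Put
$$
\theta=\frac{a_+a_-}{\Lambda}<\zeta_0,\qquad D=\Lambda-\frac{a_+^2a_-^2}\Lambda=\sqrt{\big(y^2+\Delta^2\big)\big(y^2+(a_++a_-)^2\big)} .
$$
For $a=a^*$, the recursions (2.1) give $\ell_k=r_k=(1-a_{k+1}^2/\Lambda)/y$ and $r_kr_{k+1}=1/\Lambda$. Consequently
$$
1-p_k=\frac{\Lambda-a_k^2}D,\qquad p_k(1-p_k)=\frac{a_k^2y^2}{D^2}. \tag{3.1}
$$
Differentiating (2.1), we obtain for $n\ge0$
$$
\frac{\partial p_k}{\partial\log a_{k+n}}=2(-1)^np_k(1-p_k)\prod_{i=1}^na_{k+i}^2r_{k+i-1}r_{k+i}
=2(-1)^na_ka_{k+n}\frac{y^2\theta^n}{D^2}.
$$
The case $n<0$ is symmetric. This proves the first assertion, with
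$$
\mathcal P_n=\frac4\pi\int_0^\infty\frac{y^2\theta^{|n|}}{D^2}\,dy .
$$

Let $\zeta_0\le\zeta\le1$. On sequences $\zeta^k\omega_k$ with 2-periodic $\omega$, the operator $\mathcal K$ acts as a symmetric $2\times2$ matrix $\widehat{\mathcal K}(\zeta)$. Its off-diagonal entries are negative, so its lowest eigenvector is positive.

The matrix $\widehat{\mathcal K}(1)$ is the Hessian of $2W$ in the variables $(u,-v)$. It is positive definite by Lemma 1(i), and this gives $\omega$.

It remains to find $\zeta>\zeta_0$ for which $\widehat{\mathcal K}(\zeta)$ has a negative eigenvalue. Testing on the vector $(1,1)$, we see that it suffices to have
$$
\widehat{\mathcal P}(\zeta):=\sum_n\mathcal P_n\zeta^n>\tfrac12(d_0+d_1). \tag{3.2}
$$
Define $z\in[0,\Delta]$ by $a_+a_-(\zeta+\zeta^{-1})=a_+^2+a_-^2-z^2$, so that $z=0$ corresponds to $\zeta=\zeta_0$. Summing the geometric series gives
$$
\widehat{\mathcal P}(\zeta)=\frac4\pi\int_0^\infty\frac{y^2}{y^2+z^2}\,\frac{dy}D .
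$$
On the other hand, (2.3) and (3.1) give
$$
F(a_+)-F(a_-)=(a_+^2-a_-^2)\,\frac2\pi\int_0^\infty\frac{dy}D .
$$
Hence
$$
\widehat{\mathcal P}(\zeta_0)=2\,\frac{F(a_+)-F(a_-)}{a_+^2-a_-^2},\qquad\text{while}\qquad d_k=\frac{F'(a_k^*)}{a_k^*}. \tag{3.3}
$$

For the string equations one has $F(a)=a^2-t$. Both quantities in (3.3) then equal $2$, and the symbol vanishes exactly at $\zeta_0$. For our $F(a)=a^2-ha$ we get instead
$$
\widehat{\mathcal P}(\zeta_0)-\frac{d_0+d_1}2=\frac h2\Big(\frac1{a_+}+\frac1{a_-}\Big)-\frac{2h}{a_++a_-}=\frac{h\Delta^2}{2a_+a_-(a_++a_-)}>0 .
$$
Since $D\ge a_+^2-a_-^2$, we have $\widehat{\mathcal P}(\zeta_0)-\widehat{\mathcal P}(\zeta)\le2z/(a_+^2-a_-^2)$. Thus (3.2) holds whenever
$$
0<z<\min\Big\{\Delta,\ \frac{h\Delta^3}{4a_+a_-}\Big\}.
$$
By Lemma 1(iv), this upper bound tends to $1/8$ as $h\to0$. The choice $z=1/10$ then gives $\zeta/\zeta_0\to100/99$. $\square$

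### Proof of Lemma 3

Since $q_k>0$, we have $a_k>h$. Put
$$
u=\max\{a_+,\sup a_{2k}\},\qquad v=\min\{a_-,\inf a_{2k+1}\}.
$$
Both $a$ and $a^*$ are $\preceq a^{u,v}$. By (M), (2.3) and the continuity of $F$, we get $F(u)\le q_+(u,v)$ and $F(v)\ge q_-(u,v)$. Lemma 1(ii) now gives $a\preceq a^{u,v}\preceq a^*$.

For the second assertion, argue in the same way with $u=\inf a_{2k}$, $v=\sup a_{2k+1}$ and the reversed inequalities. This gives $a\succeq a^*$. $\square$

### Proof of Lemma 4

*Convergence.* For odd $k\ge-1$ let $J_k$ be the restriction of $J$ to $[k+1,\infty)$. Treat its odd bonds as a perturbation of its even bonds. This shows that $J_k$ has no spectrum in $(-\Delta_k,\Delta_k)$, where $\Delta_k>\sigma$ is the infimum of its even bonds minus the supremum of its odd bonds.

For the same reason, a limit of even translates of $a$ at $+\infty$ has no spectrum in $[-\sigma,\sigma]$. By C1 it satisfies $a_k-h=(\operatorname{sgn}J)_{k,k+1}\ge0$. So it is a positive solution of (2.3), and it equals $a^*$ by Lemma 3. Hence $x_k\to0$ and $\Delta_k\to\Delta$.

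*The empty levels.* Let $m_k(\lambda)$ be the corner entry of $(J_k-\lambda)^{-1}$. Its spectral measure is even, so for $|\lambda|\le\sigma$
$$
1\le1+\lambda m_k(\lambda)\le(1-\sigma^2/\Delta_k^2)^{-1}.
$$
Let $\psi(\lambda)$ be the solution of $J\psi=\lambda\psi$ which decays at $+\infty$ and has $\psi_{-1}=1$. For odd $k$ it satisfies
$$
\psi_{k+1}=-a_km_k\psi_k,\qquad\psi_{k+2}=-\frac{a_k}{a_{k+1}}(1+\lambda m_k)\psi_k . \tag{3.4}
$$
For $i,j\ge0$ the resolvent identity gives
$$
(J-\lambda)^{-1}_{ij}=(J_{-1}-\lambda)^{-1}_{ij}+\psi_i\psi_j\,(J-\lambda)^{-1}_{-1,-1}.
$$
The first term on the right is analytic near $[-\sigma,\sigma]$. So on this interval the spectral measures of $J$ satisfy $d\nu_{ij}=\psi_i\psi_j\,d\nu_{-1,-1}$.

The second bound in (2.4) now follows from (3.4). The same formulas show that $(-1)^k\lambda\psi_k\psi_{k+1}\ge0$ for all $k\ge0$. By C1,
$$
(-1)^k\big(F(a_k)-q_k(a)\big)=-(-1)^ka_k(\Pi\operatorname{sgn}J)_{k,k+1}\le0\qquad(k\ge0). \tag{3.5}
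$$

*The sign of $x_k$.* By (3.5), $a_k>h$ for odd $k>0$. Define $u$ and $v$ as in the first part of the proof of Lemma 3, using only the indices $k\ge0$. By C3, $\ell_0<\ell_0^*\le\ell_0(a^{u,v})$. So (M) and (3.5) again give $F(u)\le q_+$ and $F(v)\ge q_-$. Hence $x_k\ge0$ for $k\ge0$.

Since C3 is strict, we then have
$$
(-1)^kF(a_k)\le(-1)^kq_k(a)<(-1)^kF(a_k^*).
$$
Thus $x_k>0$.

*The lower bound.* Put $\widetilde{\mathcal P}_n=(1-\varepsilon)\mathcal P_n$ for $|n|\le R$, and $\widetilde{\mathcal P}_n=0$ otherwise. Let $\widetilde{\mathcal K}$ be the corresponding operator. By Lemma 2, we can choose $R$ large and $\varepsilon$ small so that $\widetilde{\mathcal K}\phi<0$ and $\widetilde{\mathcal K}\omega>0$.

For $k>R$, let $a'$ equal $a$ on $[k-R,k+R]$ and $a^*$ elsewhere. By (3.5), C3 and (M),
$$
(-1)^kF(a_k)\le(-1)^kq_k(a').
$$
Expand both sides at $a^*$. Only finitely many variables $x_j$ are involved, and they are positive and tend to zero. We obtain $(\widetilde{\mathcal K}x)_k\ge0$ for all $k\ge k_1$, with some $k_1>R$.

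Choose $c>0$ so that $x\ge c\phi$ on $[0,k_1]$. The sequence $(c\phi-x)/\omega$ tends to zero. Suppose that it has a positive maximum $m$ on $[0,\infty)$, attained at some $k>k_1$. Then
$$
\big(\widetilde{\mathcal K}(c\phi-x)\big)_k\ge m(\widetilde{\mathcal K}\omega)_k>0,
$$
which is impossible. Hence $x\ge c\phi$. $\square$

### Proof of Lemma 5

Put $\alpha=\Pi_{kk}+\Pi_{k+1,k+1}$ and $\beta=|a_{k+1}-a_{k-1}|$. Since $c\zeta^k\le x_k\to0$, we have $\beta\ge c'\zeta^k$ for infinitely many odd $k$. By (2.4) and (2.5), along these $k$
$$
\alpha\le\beta^{1+\gamma}\quad\text{for a fixed }\gamma>2\mu/\eta,\qquad\text{and}\qquad\beta\to0 . \tag{3.6}
$$

Split $\tau_k=\tau^0+\tau^1$ according to $G=G\Pi+G(1-\Pi)$. On the line $\mathbb R+i\mu$ we have $|\tau^0|\le C\alpha/(1+|w|)$.

The function $\tau^1$ is real on $\mathbb R$. It is analytic in the strip $|\operatorname{Im}w|\le\eta/2$, where $|\tau^1|\le C/(1+|w|)$ uniformly in $k$. Since $\ell_k^*=r_k^*$, it tends to zero on $(0,\infty)$ as $k\to\infty$. By Vitali's theorem it tends to zero uniformly in $|\operatorname{Im}w|\le\mu$.

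Let $I=\|\tau^1\|_{L_2(\mathbb R)}$, so that $I\to0$. The three lines theorem in $L_2$ gives
$$
\|\tau^1\|_{L_2(\mathbb R+i\mu)}\le CI^{1-2\mu/\eta}.
$$
On the line $\mathbb R+i\mu$ we have
$$
\big|\log(1+\tau_k^2)-\log(1+(\tau^1)^2)\big|\le C|\tau^0|\big(|\tau^0|+|\tau^1|\big).
$$
The integral of $\log(1+(\tau^1)^2)$ can be moved to the real axis, where it is at least $I^2/2$. Therefore
$$
2\pi\Gamma_\mu(k)\ge\tfrac12I^2-C\alpha\big(\alpha+I^{1-2\mu/\eta}\big). \tag{3.7}
$$

To bound $I$ from below, consider $f(\xi)=\tau^1(1/\xi)$. It is analytic and uniformly bounded in a fixed disc about $0$. Its $L_2$ norm on a smaller real interval is at most $CI$. Also
$$
f'''(0)=-6a_k(a_{k-1}^2-a_{k+1}^2)+O(\alpha).
$$
All derivatives of $f$ are uniformly bounded on that interval. The Gagliardo–Nirenberg inequality then gives $|f'''(0)|\le C_\varepsilon I^{1-\varepsilon}$ for every $\varepsilon>0$.

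By (3.6), it follows that $\beta\le C_\varepsilon I^{1-\varepsilon}$ and $\alpha\le C_\varepsilon I^{(1-\varepsilon)(1+\gamma)}$. For small $\varepsilon$, the last term in (3.7) is $o(I^2)$. This proves the first assertion.

Now let $\sigma=0$ and $\Pi\ne0$. The zero mode lives on odd sites, so $\tau^0=a_k\alpha/w$ with $\alpha>0$. For large odd $k$ we have $|\tau_k|<1/2$ on the set $\{|\operatorname{Im}w|\le\mu,\ |w|\ge\mu/2\}$. By Rouché's theorem, $w^2(1+\tau_k^2)$ has exactly two zeros in the strip $|\operatorname{Im}w|\le\mu$.

The function $1+\tau_k(it)^2$ is real, tends to $-\infty$ as $t\to0$, and is positive at $t=\mu/2$. So the two zeros are $\pm is$, with $0<s<\mu/2$. By (4.1) below, $1+\tau_k^2$ is the perturbation determinant of the reflection. Hence $\pm s$ are eigenvalues of the reflected operator.

Write $1+\tau_k^2=(1+s^2/w^2)H(w)$. The function $H$ is even, analytic and zero-free in the strip, and $H=1+O(w^{-2})$ at infinity. So it contributes equally to $\Gamma_0$ and $\Gamma_\mu$. The first factor contributes $s$ to $\Gamma_0$ and $0$ to $\Gamma_\mu$. This proves (2.6). $\square$

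### Proof of Lemma 6

In this proof the constants are absolute, and $o(1)$ refers to $h\to0$.

Let $A$ consist of one or two arcs, and cut the bonds at their ends. The spectrum of $J_A$ is symmetric. Let $s_1\ge s_2\ge\dots\ge0$ be its $\lfloor|A|/2\rfloor$ largest eigenvalues. For $n\le|A|/2$,
$$
-\sum_{j\le n}s_j+\frac12\sum_{A}a_k^2=-\frac n2+Q_A(n),\qquad Q_A(n)=\frac12\sum_{j\le n}(s_j-1)^2+\frac12\sum_{j>n}s_j^2 .
$$
Let $\kappa(n)$ be the electronic energy of the cut ring with $n$ pairs in $A$ and $N-n$ outside, minus its minimum over all such distributions. Since $N\le L/2$ and both spectra are symmetric, $\kappa(n)=0$ for some $n\le|A|/2$.

Compare the ground state with the following configuration. Keep the arcs outside $A$, gather the sites of $A$, and turn them into $n$ isolated bonds of amplitude $1$ and isolated sites. Minimality gives
$$
Q_A(n)\le\kappa(n)+2\sum_{\text{cut bonds}}a_k+2h|A| . \tag{3.8}
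$$

For an arc of $n_0$ sites, (3.8) gives $\operatorname{Tr}(J_A^3-J_A)^2\le C$. Hence $\sum_A(a_ka_{k+1}a_{k+2})^2\le C$, and the arc contains a bond of amplitude at most $Ch^{1/12}$.

Cut the ring at such bonds into arcs of at most $4n_0$ sites. By (3.8), each of these arcs has $Q_A(n)\le Ch^{1/12}$ for some $n$. So its spectrum lies within $Ch^{1/24}$ of $\{-1,0,1\}$. Restoring the cut bonds is a perturbation of norm $O(h^{1/12})$. This proves the first assertion.

It follows that $\|J^3-J\|=o(1)$, so one of any three consecutive bonds is $o(1)$. Removing these small bonds leaves blocks of at most three sites. Call a block *full* if it has a pair of eigenvalues $\pm1+o(1)$. All other eigenvalues of the blocks are $o(1)$. The number $N'$ of full blocks equals the number of eigenvalues of $J$ near $-1$.

Suppose that $N'>N$. Take for $A$ a full block. Then $\kappa(0)=o(1)$, while $Q_A(0)=1/2+o(1)$. This contradicts (3.8).

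Suppose that $N'<N$. Then $L-2N'\ge2$, so we can form $A$ from one or two blocks which together have at least two small eigenvalues. Let $f$ of these blocks be full, so that $|A|\ge2f+2$. Some small level of the cut ring is occupied. Hence $\kappa(n)=o(1)$ for some $n$ with $f+1\le n\le|A|/2$. But $Q_A(n)\ge1/2-o(1)$, which again contradicts (3.8).

Thus $N'=N$, and there are exactly $2M$ small eigenvalues. Every block other than a full block of two sites carries at least one of them. This gives the last assertion. $\square$

## 4. Appendix

### Proof of Proposition 1

We use the identity
$$
\frac12\operatorname{Tr}|J+\mu|=\frac1\pi\int_0^\infty\log\big|\det\big(1+i(J+\mu)/y\big)\big|\,dy .
$$
By interlacing, a bounded perturbation of bounded rank changes the integrand by at most $C\log(1+C/y^2)$. This bound is integrable. So it suffices to find the limit of the ratio of determinants at a fixed $w=y+i\mu$.

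Remove the marked bonds. The matrix of entries of $(w+iJ)^{-1}$ at the four free ends converges to $\operatorname{diag}(\ell_k,r_k,\ell_k,r_k)$. In the limit, joining two ends with diagonal entries $m,m'$ by a bond $t$ multiplies the determinant by $1+t^2mm'$.

This proves (i) and (iii). For (ii), the limiting ratio is
$$
\frac{(1+a_k^2\ell_k^2)(1+a_k^2r_k^2)}{(1+a_k^2\ell_kr_k)^2}=1+\tau_k^2 .\qquad\square \tag{4.1}
$$

### Proof of Lemma 1

Parts (i) and (iii) follow the argument of [KL], with the remainder kept; see also [GS].

(i) Put $X=(u+v)^2/4$ and $Y=(u-v)^2/4$. Then
$$
W=\tfrac12(X+Y+h^2)-h\sqrt X-S(X,Y),\qquad S=\frac1{2\pi}\int_0^{2\pi}\sqrt{X\cos^2p+Y\sin^2p}\,dp .
$$
The function $S$ is concave, and its Hessian degenerates only in the radial direction. In that direction $-\sqrt X$ is strictly convex. So the Hessian of $W$ is positive definite for $X,Y>0$.

The minimum over the closed quadrant is interior, because $W$ has slope $-\infty$ at the axes. At the minimum, $S_X<S_Y=1/2$. By the symmetry and concavity of $S$, this implies $X>Y$. Finally, $2uW_u=F(u)-q_+$ and $2vW_v=F(v)-q_-$. This proves (i).

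(ii) Run the flow $\dot u=-W_u$, $\dot v=-W_v$. It stays in a compact subset of $\{u>v>0\}$, for three reasons: $W$ is coercive; $\dot v>0$ when $v<h$; and $\dot u-\dot v=-2\sqrt Y\,W_Y>0$ when $Y$ is small. By (i), the flow converges to $(a_+,a_-)$.

By (M), $W_{uv}>0$. So $(\dot u,-\dot v)$ solves a linear system with positive off-diagonal coefficients. If its two components have a common sign initially, they keep that sign. This proves (ii).

(iii) Let $T$ be the shift on the ring, and put
$$
B=a_+^2+a_-^2+a_+a_-(T^2+T^{-2})\ge\Delta^2 .
$$
For an even dimerized ring, $J^2=B$. In general, Klein's inequality and the strong concavity of the square root on a bounded interval give
$$
\tfrac12\operatorname{Tr}|J|\le\tfrac12\operatorname{Tr}B^{1/2}+\tfrac14\operatorname{Tr}B^{-1/2}(J^2-B)-c\operatorname{Tr}(J^2-B)^2 .
$$
Let $(X_k,Y_k)$ correspond to the pair $(a_k,a_{k+1})$. Up to an error exponentially small in $L$, the first two terms on the right equal $\sum_kS_{\rm lin}(X_k,Y_k)$. Here $S_{\rm lin}$ is the tangent plane of $S$ at the minimum of $W$.

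The spring energy equals $\sum_k\big[\tfrac12(X_k+Y_k+h^2)-h\sqrt{X_k}\big]$. Each summand minus $S_{\rm lin}$ is a convex function with minimum $e_0$. Hence the excess is at least $c\operatorname{Tr}(J^2-B)^2-o(1)$, which is (iii).

(iv) For $h=0$ we have
$$
W\ge\tfrac12(X+Y)-\sqrt{(X+Y)/2}\ge-\tfrac14,
$$
and $W=-1/4$ only at $X=Y=1/4$. So $(a_+,a_-)\to(1,0)$ as $h\to0$. Then
$$
1-\frac h{a_-}=\frac{q_-}{a_-^2}\to\frac2\pi\int_0^\infty\frac{y^2\,dy}{(y^2+1)^2}=\frac12 .\qquad\square
$$
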